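# A short proof that policy iteration converges in strongly convergent dynamic programming

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note concerns the policy iteration method of Howard (1960) for Markov decision processes with a countable state space, an arbitrary action space and the total expected reward criterion. Van Hee and Van der Wal (1977, theorem 5) proved that in a strongly convergent model the values of the iterates increase to the optimal value, even if the improvement steps are maximal only up to tolerances $\varepsilon_n\downarrow0$. We give a simpler proof under the same assumptions.

The idea is to follow an arbitrary strategy until time $k$ and then hand control to one of the iterates. Each further iteration allows the handover to be made one period earlier, at a loss of at most the tolerance of that iteration. After $k$ iterations nothing of the arbitrary strategy is left.

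Two routes to results of this kind are in use.

- Van Hee and Van der Wal show that the values increase. They then use the monotone convergence theorem to show that the limit $\hat v$ satisfies $r_P+P\hat v\le\hat v$. Finally they iterate this inequality and estimate the remainder.
- The other route shows that policy iteration dominates successive approximations, whose convergence must be proved separately. See Puterman (1994, section 6.4) for discounted models and Peng, Stachurski and Yang (2026, proposition 2.3 and theorem 3.2) for noncontracting ones. These results assume exact maximizers.

Our proof needs no limit function, no passage of a limit of iterates through an expectation, no optimality equation and no successive approximations. It consists of two chains of inequalities between values of strategies. The original proof is already short, so the gain lies mainly in the number of ingredients. The second chain also gives an error bound. It further yields a version of the theorem without monotonicity, and the two existence theorems that Van Hee and Van der Wal prove by separate arguments.

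The ingredients have precedents. The first chain is the classical improvement argument in the form of Blackwell (1962), and it is also how Van Hee and Van der Wal obtain monotonicity. The second is the domination argument, carried out along a single arbitrary strategy. De Brusse, Granzotto, Postoyan and Nešić (2024) argue similarly along an optimal policy, for deterministic discounted problems with exact improvement. Lemma 1 ii) is a pointwise form of the continuity at infinity of Fudenberg and Levine (1983). Strong convergence is studied further by Van Hee, Hordijk and Van der Wal (1977) and Van der Wal (1981). We have not been able to check the proofs in those two works, and our comparison does not cover them.

We now describe the model. In each state $i$ of the countable set $S$, an action determines a real reward and a probability distribution for the next state. Actions with the same distribution have the same reward. Choosing one action in every state gives a transition matrix $P$ and a reward vector $r_P$, and $\mathcal P$ is the set of all these matrices. A *strategy* is a sequence $R=(Q_0,Q_1,\dots)$ in $\mathcal P$. It determines the process $(X_j,A_j)$ of states and actions. Expectations $\mathbb E_R$ are regarded as functions of the initial state.

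Throughout we make the assumptions of Van Hee and Van der Wal:

i) $\displaystyle\sup_R\mathbb E_R\sum_{j\ge0}r^+(X_j,A_j)<\infty$;

ii) (*strong convergence*) there are functions $1\le a_0\le a_1\le\cdots$ on $S$ with $a_j\to\infty$ and

$$w_a:=\sup_R\sum_{j\ge0}a_j\,\bigl|\mathbb E_R\,r(X_j,A_j)\bigr|<\infty .$$

The requirement $a_j\to\infty$ is part of their definition of strong convergence. Their proof uses it, although it is not repeated at the start of their section 3. We put

$$V(R):=\mathbb E_R\sum_{j\ge0}r(X_j,A_j),\qquad v:=\sup_RV(R).$$

Inequalities, suprema and limits are pointwise unless called uniform, and $e$ is the constant function 1. The stationary strategy $(P,P,\dots)$ is written $P^\infty$. A *word* $W$ is a finite, possibly empty, sequence in $\mathcal P$, and $(W,R)$ is the strategy that uses first $W$ and then $R$.

## 2. Two properties of the total reward

In this section we record all that the convergence proof uses about the model. Since $|r|=2r^+-r$, the assumptions give $\mathbb E_R\sum_j|r(X_j,A_j)|<\infty$. Hence $V(R)=\sum_j\mathbb E_R\,r(X_j,A_j)$ and $|V(R)|\le w_a$. Conditioning on $X_1$ gives the usual identity

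$$V(P,R)=r_P+PV(R). \tag{1}$$

**Lemma 1.**

i) If $V(R)\le V(R')+ce$ for a constant $c$, then $V(W,R)\le V(W,R')+ce$ for every word $W$.

ii) If $R$ and $R'$ have the same first $k$ entries, then $|V(R)-V(R')|\le 2w_a/a_k$.

**Proof:** Part i) follows from (1), one entry of $W$ at a time, because $P$ is stochastic. In ii) the first $k$ expected rewards cancel. For either strategy the remaining ones have absolute sum at most $w_a/a_k$, because $a_j\ge a_k$ for $j\ge k$. □

## 3. Convergence of policy iteration

In this section we prove the main theorem. The method starts from any $P_0\in\mathcal P$ and uses tolerances $\varepsilon_n\ge0$. With $v_n:=V(P_n^\infty)$, the matrix $P_n$ is chosen such that

$$r_{P_n}+P_nv_{n-1}\ \ge\ \max\Bigl\{v_{n-1},\ \sup_P\,(r_P+Pv_{n-1})-\varepsilon_ne\Bigr\}.$$

By (1) this says that

$$V(P_{n-1}^\infty)\le V(P_n,P_{n-1}^\infty), \tag{2}$$

$$V(P,P_{n-1}^\infty)\le V(P_n,P_{n-1}^\infty)+\varepsilon_ne\qquad\text{for all }P\in\mathcal P. \tag{3}$$

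**Theorem 1.** If (2) and (3) hold for all $n\ge1$, then $v_0\le v_1\le\dots\le v$ and

$$v-v_n\ \le\ \frac{2w_a}{a_k}+(\varepsilon_{n-k+1}+\dots+\varepsilon_n)\,e,\qquad 1\le k\le n. \tag{4}$$

In particular, $v_n\uparrow v$ if $\varepsilon_n\to0$.

**Proof:** Put $P_n$ in front of both sides of (2) repeatedly. By the two parts of lemma 1,

$$v_{n-1}\le V(P_n,P_{n-1}^\infty)\le V(P_n,P_n,P_{n-1}^\infty)\le\cdots\longrightarrow v_n . \tag{5}$$

So the right side of (3) is at most $V(P_n^\infty)+\varepsilon_ne$, and lemma 1 i) gives, for all $W$, $P$ and $n\ge1$,

$$V(W,P,P_{n-1}^\infty)\le V(W,P_n^\infty)+\varepsilon_ne. \tag{6}$$

Now take any strategy $R=(Q_0,Q_1,\dots)$. Apply lemma 1 ii) once and (6) $k$ times:

$$\begin{aligned}
V(R)-2w_a/a_k&\le V(Q_0,\dots,Q_{k-1},P_{n-k}^\infty)\\
&\le V(Q_0,\dots,Q_{k-2},P_{n-k+1}^\infty)+\varepsilon_{n-k+1}e\\
&\le\cdots\le V(P_n^\infty)+(\varepsilon_{n-k+1}+\dots+\varepsilon_n)e .
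\end{aligned}$$

The supremum over $R$ gives (4). For the last assertion let $n\to\infty$ and then $k\to\infty$. □

This completes the proof of theorem 5 of Van Hee and Van der Wal. The rest of the note gives further uses of the last chain.

That chain relies only on (6) and lemma 1 ii). So if (6) holds with functions $c_n$ in place of $\varepsilon_ne$, then

$$v-v_n\le 2w_a/a_k+c_{n-k+1}+\dots+c_n,\qquad 1\le k\le n. \tag{7}$$

A first consequence is that convergence does not require (2), the condition that makes the values monotone.

**Theorem 2.** If (3) holds for all $n\ge1$ and $\varepsilon_n\to0$, then $v_n\to v$.

**Proof:** Fix $K\ge1$. In the strategy $(W,P,P_{n-1}^\infty)$, replace the $K$ entries following $W$ by $P_n$, one at a time from left to right. By (3) and lemma 1 i), each replacement loses at most $\varepsilon_ne$. The resulting strategy agrees with $(W,P_n^\infty)$ in its first $K$ entries. Thus (6) holds with $c_n=K\varepsilon_ne+2w_a/a_K$, and (7) gives

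$$\limsup_{n\to\infty}\,(v-v_n)\le 2w_a/a_k+2k\,w_a/a_K .$$

Let $K\to\infty$ and then $k\to\infty$, and recall that $v_n\le v$. □

## 4. Stationary strategies that are nearly optimal in every state

In this section we derive theorems 6 and 7 of Van Hee and Van der Wal from (7). Their theorem 7 assumes that $z_a:=\sup_R\sum_ja_j\,\mathbb E_R|r(X_j,A_j)|$ is finite and gives the error $\varepsilon z_a$. Since $w_a\le z_a$, it is contained in part ii) below.

**Theorem 3.** Let $\varepsilon>0$.

i) If $w_a/a_k\to0$ uniformly on $S$, then $V(P^\infty)\ge v-\varepsilon e$ for some $P\in\mathcal P$.

ii) If $a_k\to\infty$ uniformly on $S$, then $V(P^\infty)\ge v-\varepsilon w_a$ for some $P\in\mathcal P$.

**Proof:** Fix $0<\eta<1$ and $P_0$. Given $P_{n-1}$, put $g:=\sup_PV(P,P_{n-1}^\infty)-v_{n-1}$, so that $0\le g\le2w_a$. Choose $P_n$ with

$$V(P_n,P_{n-1}^\infty)\ge v_{n-1}+g-\eta\min(e,g).$$

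By (1) this can be done row by row, keeping the row of $P_{n-1}$ wherever $g=0$. Then (2) and (3) hold with $\varepsilon_n=\eta$. Hence (4) gives $v-v_k\le2w_a/a_k+k\eta e$. Taking $k$ large and then $\eta$ small proves i).

By (5) and the choice of $P_n$ we also have $v_n\ge(1-\eta)V(P,P_{n-1}^\infty)+\eta v_{n-1}$ for all $P$. The maps $f\mapsto r_Q+Qf$, $Q\in\mathcal P$, are monotone and affine. So for every word $W$,

$$V(W,P_n^\infty)\ge(1-\eta)V(W,P,P_{n-1}^\infty)+\eta V(W,P_{n-1}^\infty)\ge V(W,P,P_{n-1}^\infty)-2\eta w_a .$$

This is (6) with $c_n=2\eta w_a$, and (7) gives $v-v_k\le(2/a_k+2k\eta)\,w_a$. Taking $k$ large and then $\eta$ small proves ii). □
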